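# Adaptive Moments for Learning Hidden Markov Models with Arbitrary Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral and tensor methods learn a hidden Markov model in polynomial time under two rank conditions, one on the emissions and one on the dynamics. This work shows that the second is unnecessary for learning the distribution of the observations. If the conditional laws of the next few symbols, given the hidden state, are linearly independent with polynomial conditioning, then the model can be learned in total variation, from ordinary samples, in polynomial time. The transition matrices and the initial distribution are arbitrary, and there may be more states than symbols. The same algorithm yields a general equivalence: a family of hidden Markov models that is closed under restarts can be learned efficiently if and only if one can efficiently test whether two initial distributions produce the same observation law. No polynomial-size list of moments fixed in advance can give these results. The estimator therefore chooses its moments adaptively, reading new ones off the solution of a least-squares problem.

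## 1 Introduction

Low-order moments are the main source of polynomial-time guarantees for learning hidden Markov models (HMMs) (Mossel and Roch, 2006; Hsu et al., 2012). Anandkumar et al. (2014) traced these guarantees to a tensor structure. The previous, current and next observations are independent given the current state, so their joint moment has low rank. The resulting estimator applies when (i) the emission matrix has full column rank, (ii) the transition matrix is invertible, and (iii) every state has positive probability at the first two times. Some assumption appears unavoidable, because HMMs can encode noisy parities (Kearns et al., 1994; Mossel and Roch, 2006).

These conditions are of two kinds. The first says that the observations are informative about the state. The others restrict the dynamics, and they fail for simple reasons, such as two states having the same transition probabilities. The parameters may then be unidentifiable, but the law of the observations can still be learned from polynomially many samples. The question is whether informative observations alone permit learning in polynomial *time*.

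### 1.1 Contributions

We answer this question affirmatively. Consider an HMM with $k$ states and $d$ symbols. Let $\sigma$ be the smallest singular value of the matrix whose columns are the laws of the next $m$ symbols given the state. Theorem 5.2 learns the law of $n$ consecutive symbols to error $\epsilon$ in time
$$\operatorname{poly}(k,d,n,m,1/\sigma,1/\epsilon).$$
For $m=1$, this keeps condition (i) and removes (ii) and (iii). Larger $m$ allows overcomplete models. The parameters may change with time, and an inverse-polynomial amount of misspecification is tolerated. For a time-homogeneous model, one trajectory suffices, with no mixing assumption (Proposition 6.1).

Linear independence enters only through a subroutine that detects correlations between the past and the future. Any two-sample test supplies such a subroutine. This gives a characterization: for families closed under restarts, *efficient learning is equivalent to efficient two-sample testing* (Theorem 5.3).

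The analysis has to overcome two obstacles. First, the functions of the past that carry information about the state can have very high degree, and no short list of moments contains them all (Proposition 3.3). Second, estimated moment matrices can have singular values at every scale, so a recursive filter may amplify its errors at each step. One construction handles both. We fit the whole sequence of filter states by least squares. When the fit is cheap, and the subroutine finds nothing new, its predictions are accurate. When it is expensive, its solution defines a new informative function of the past. The latter can happen only polynomially many times.

### 1.2 Related Work

#### 1.2.1 Spectral Methods and Observability

Spectral methods have been extended to low-rank transitions (Siddiqi et al., 2010) and to overcomplete models (Huang et al., 2016; Sharan et al., 2017). Their guarantees rely on a well-conditioned relation between a short past and a short future. A lower bound on $\sigma$ does not provide one.

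Jin et al. (2020) and Liu et al. (2022) showed that one-step and multi-step observability give polynomial sample complexity, even in the presence of actions. Their general algorithms search over all models consistent with the data. Pham et al. (2026) study maximum likelihood without invertible transitions.

The closest computational result is that of Golowich et al. (2022), who treat one-step observability, also with actions. Their running time has an exponent that is logarithmic in the problem size and polynomial in the inverse observability constant. To our knowledge, no polynomial-time algorithm was known under observability alone.

#### 1.2.2 Learning with Queries and Tests

HMMs can be learned when the learner may condition on histories of its choice (Mahajan et al., 2023; Liu and Moitra, 2025). We use no such queries. For probabilistic automata with deterministic transitions, two-sample tests lead to learning through state merging (Ron et al., 1998; Clark and Thollard, 2004). That method needs the number of distinct conditional laws of the future to be small, whereas an HMM can have exponentially many.

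Several of our ingredients have precedents. Growing a table of pasts and futures goes back to Angluin (1987) and Beimel et al. (2000). Hefny et al. (2015) use functions of the past as instrumental variables, and Langford et al. (2009) feed learned states back into training. Golowich et al. (2025) combine a linear program over an entire prefix with a determinant potential, for models of low logit rank with query access. The main new step here is the identity in Lemma 4.1, which extracts the missing functions of the past from unconditioned samples.

### 1.3 Organization

Section 2 fixes notation and defines the detection subroutine. Section 3 constructs it for several models. Section 4 introduces the least-squares filter, and Section 5 gives the algorithm and the main theorems. Section 6 discusses extensions and limitations. The longer proofs are in the appendices.

## 2 Preliminaries

Let $\Sigma=[d]$, and let $X=(X_1,\dots,X_\ell)$ have law $P$ on $\Sigma^\ell$. We want to learn the law $P_{\le n}$ of the first $n\le\ell$ symbols. For a string $x$, we write $P(x)$ for the probability that $X$ begins with $x$. *Learning* means returning a distribution $Q$ on $\Sigma^n$ that can be sampled and evaluated in polynomial time, with $d_{\rm TV}(P_{\le n},Q)$ small. We count arithmetic operations and treat matrix factorizations as exact. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

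We say that $P$ has *rank at most $k$* if, for every $t<n$, the matrix of joint probabilities of the past $X_{\le t}$ and the future $X_{>t}$ has rank at most $k$.

An *instrument* at time $t$ is a function $g(X_{\le t})$ with values in $[-1,1]$. A *test* at time $t$ is a function $f(X_{>t})$ with values in $[-1,1]$. Each may be represented by a randomized program whose output lies in $[-1,1]$ and has the correct expectation. This is enough for estimating $\mathbb E[gf]$ by an empirical average. Define
$$\|g\|_*:=\max_f\mathbb E[gf]=\sum_{y\in\Sigma^{\ell-t}}\bigl|\mathbb E[g\,\mathbb 1\{X_{>t}=y\}]\bigr|.$$

**Definition 2.1 (Detector).** Let $0<\beta\le\zeta\le1$. A $(\zeta,\beta)$-*detector* for $P$ receives a time $1\le t<n$ and independent copies of $(S,X_{>t})$. Here $S$ is a random sign generated from $X_{\le t}$ with mean $g(X_{\le t})$, for some instrument $g$. The detector returns a test $f$. Whenever $\|g\|_*\ge\zeta$, it must achieve $|\mathbb E[gf]|\ge\beta$ with probability at least $1/3$.

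The running time of a detector is understood to bound its sample size and the time needed to evaluate $f$.

An HMM has a Markov chain of hidden states $Y_t\in[k]$, and each $X_t$ is drawn independently given $Y_t$. Transition and emission matrices may depend on $t$. For an instrument $g$ at time $t$, put $b_j:=\mathbb E[g\,\mathbb 1\{Y_{t+1}=j\}]$. Conditional independence gives
$$\mathbb E[gf]=\sum_{j=1}^k b_j\,\mathbb E[f\mid Y_{t+1}=j],\qquad \|g\|_*\le\|b\|_1.\tag{1}$$
In particular, an HMM has rank at most $k$.

## 3 Observability in Latent Variable Models

The simplest detectors come from a feature map that sees every correlation between the past and the future.

**Condition 3.1 (Observability).** There are known maps $\phi_t$ into the Euclidean unit ball, and a number $\Gamma\ge1$, such that every instrument at every time $1\le t<n$ satisfies
$$\|g\|_*\le\Gamma\,\bigl\|\mathbb E[g\,\phi_t(X_{>t})]\bigr\|.$$

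**Proposition 3.1.** *Under Condition 3.1, for each $\zeta\in(0,1]$ there is a $(\zeta,\beta)$-detector with $\beta=\zeta/(2\Gamma)$ that uses $O(\beta^{-2})$ samples. It remains a detector for $P$ if its samples come from a law within total variation $\beta/8$ of $P$.*

*Proof.* Let $v:=\mathbb E[g\phi_t]$, and let $\hat v$ be the average of $S\phi_t$ over $\lceil32/\beta^2\rceil$ samples. Its bias is at most $\beta/4$. With probability at least $1/2$, its sampling error is at most $\beta/4$. Return $f:=\hat v^\top\phi_t/\|\hat v\|$, or zero if $\hat v=0$. If $\|g\|_*\ge\zeta$, then $\|v\|\ge2\beta$, and on this event $\mathbb E[gf]\ge\|v\|-2\|\hat v-v\|\ge\beta$. ∎

### 3.1 Hidden Markov Models

Take $\ell=n+m-1$. Let $O_t^{(m)}$ be the $d^m\times k$ matrix whose $j$-th column is the law of $(X_t,\dots,X_{t+m-1})$ given $Y_t=j$. Call the HMM $(m,\sigma)$-*observable* if $\sigma_k(O_t^{(m)})\ge\sigma$ for all $t\le n$.

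Let $\phi_t$ be the indicator vector of the next $m$ symbols. Then $\mathbb E[g\phi_t]=O_{t+1}^{(m)}b$, so (1) gives Condition 3.1 with $\Gamma=\sqrt k/\sigma$. The vector $\hat v$ has at most one nonzero entry per sample, so the detector never forms an array of size $d^m$.

### 3.2 Multi-View Models

A mixture of $k$ product distributions on $\Sigma^n$ is an HMM with identity transitions. Suppose that the conditional laws of one designated view form a matrix with $k$-th singular value at least $\sigma$. Put that view last, and let $\phi_t$ be its indicator vector. Condition 3.1 again holds with $\Gamma=\sqrt k/\sigma$. The other $n-1$ views are arbitrary. In comparison, parameter recovery by Anandkumar et al. (2014) uses three non-degenerate views.

### 3.3 Slowly Switching Sources

A detector may also choose its features from the data. The next example has no rank assumption.

**Proposition 3.2.** *Suppose the emission distributions do not depend on time and are pairwise at Euclidean distance at least $\Delta$. Put $m:=\lceil640/\Delta^2\rceil$ and $\ell:=n+m-1$. If each state is left with probability at most $1/(10m)$ per step, there is a $(\zeta,\zeta/(4k))$-detector with running time $\operatorname{poly}(k,d,\ell,1/\zeta)$.*

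### 3.4 Limits of Fixed Moments

Observability does not make low-order moments sufficient.

**Proposition 3.3.** *Let $n\ge20$ be even, let $d=5$, and fix any $M$ functions from $\Sigma^{n+1}$ to $[-1,1]$. There are two $(2,1/n)$-observable HMMs with seven states such that:*

1. *their laws on the first $n$ symbols are at total variation distance at least $1/10$;*
2. *their expectations of each of the $M$ functions differ by at most $2M\,2^{-n/4}$.*

Propositions 3.2 and 3.3 are proved in Appendix C.

## 4 Filtering via Least Squares

We now turn lists of instruments and tests into a distribution $Q$, and give two checks that together certify its accuracy.

### 4.1 Moment Tables

Suppose we have lists $\mathcal G_t$ of instruments, for $0\le t<n$, and lists $\mathcal F_t$ of tests, for $0\le t\le n$. Every list contains the constant function $1$ and has at most $J$ members. The lists $\mathcal F_0$ and $\mathcal F_n$ contain nothing else. Define the random vector
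$$z_t:=\Bigl(\bigl(f(X_{>t})\bigr)_{f\in\mathcal F_t},\ \bigl(\mathbb 1\{X_{t+1}=a\}\,f(X_{>t+1})\bigr)_{a\in\Sigma,\ f\in\mathcal F_{t+1}}\Bigr).$$
It has at most $D:=(d+1)J$ coordinates, each of which is a test at time $t$. Let $L$ select its first block, and let $R_a$ select the block belonging to the symbol $a$. Then
$$R_a z_{t-1}=\mathbb 1\{X_t=a\}\,Lz_t.\tag{2}$$

The *table* $\hat A_t$ has one column for each $g\in\mathcal G_t$, which is an estimate of $\mathbb E[gz_t]$. For a parameter $\tau>0$, put
$$\Lambda_t:=\hat A_t\hat A_t^\top+\tau^2I.$$

### 4.2 The Filter

A *trajectory* for a string $x\in\Sigma^r$, where $0\le r<n$, is a sequence of vectors $\rho_0,\dots,\rho_r$ satisfying
$$L\rho_0=1,\qquad L\rho_t=R_{x_t}\rho_{t-1}\quad(1\le t\le r).\tag{3}$$
These constraints contain no estimated quantity. By (2), one solution is the unknown *true trajectory*
$$\rho_t^*:=\mathbb E[\mathbb 1\{X_{\le t}=x_{\le t}\}\,z_t].$$
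The coordinate of $\rho_r^*$ indexed by the symbol $a$ and the constant test is $P(xa)$.

We define $Q$ by induction on $r$. Suppose that $q_t:=Q(x_{\le t})>0$ is defined for $t\le r$, with $q_0=1$. Let $\hat\rho$ be the trajectory that minimizes
$$\Bigl(\sum_{t=0}^r\frac{\|\Lambda_t^{-1/2}\rho_t\|^2}{q_t^2}\Bigr)^{1/2},\tag{4}$$
and let $\operatorname{cost}(x)>0$ be the minimum. Let $\hat p(x,a)$ be the coordinate of $\hat\rho_r$ that corresponds to $P(xa)$. Normalize the positive part of $\hat p(x,\cdot)$ to a distribution $\tilde Q(\cdot\mid x)$, using the uniform distribution if that part is zero. For a parameter $\alpha\in(0,1]$, set
$$Q(a\mid x):=(1-\alpha)\,\tilde Q(a\mid x)+\alpha/d.$$

Problem (4) is solved afresh for each prefix, so a new symbol can revise all the earlier vectors. Sampling or evaluating $Q$ takes $n$ least-squares solves.

### 4.3 Two Certificates

#### 4.3.1 Candidates

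For $t\le r$, put
$$u_t(x):=\frac{\Lambda_t^{-1/2}\hat\rho_t}{q_t\operatorname{cost}(x)},\qquad\text{so that}\qquad\sum_{t=0}^r\|u_t(x)\|^2=1.$$
The *candidate* $g_{t,r,i}$ is the following instrument at time $t$. Given a past of length $t$, extend it to a string $x$ of length $r$ by sampling from $Q$, and output the $i$-th coordinate of $u_t(x)$.

**Lemma 4.1.** *For any tables and every $r<n$,*
$$\sum_{x\in\Sigma^r}Q(x)\operatorname{cost}(x)=\sum_{t=0}^r\sum_i\Bigl[\Lambda_t^{-1/2}\,\mathbb E[g_{t,r,i}\,z_t]\Bigr]_i.$$

*Proof.* The trajectories form an affine space, in which $\hat\rho$ has least norm. So $\hat\rho$ is orthogonal to $\rho^*-\hat\rho$ in the inner product underlying (4). Dividing this relation by $\operatorname{cost}(x)$ gives
$$\operatorname{cost}(x)=\sum_{t=0}^r\frac{u_t(x)^\top\Lambda_t^{-1/2}\rho_t^*}{q_t}.$$
Multiply by $Q(x)$ and sum over $x$. The vector $\rho_t^*$ depends only on $x_{\le t}$, and $Q(x)/q_t$ is the conditional probability of the remaining symbols. Summing over those symbols replaces $[u_t(x)]_i$ by $g_{t,r,i}(x_{\le t})$. Finally, $\sum_{x_{\le t}}g(x_{\le t})\rho_t^*=\mathbb E[gz_t]$ for every instrument $g$. ∎

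The left side is an average under the learned law, while the moments on the right are under the true law. The identity is exact however far apart the two laws are. A large average cost therefore exhibits a candidate whose moment vector is poorly represented by the current table.

#### 4.3.2 Defects

Fix $1\le t<n$ and $a\in\Sigma$. To coefficients $c=(c',c'')$, indexed by $\mathcal G_t$ and $\mathcal G_{t-1}$, associate the function of the past
$$W[c]:=\sum_{g\in\mathcal G_t}c'_g\,g-\mathbb 1\{X_t=a\}\sum_{g\in\mathcal G_{t-1}}c''_g\,g.$$
Its estimated correlations with the tests in $\mathcal F_t$ are the entries of $Nc$, where $N:=[\,L\hat A_t,\ -R_a\hat A_{t-1}\,]$. The columns $v_i$ of
$$V:=(I+N^\top N/\tau^2)^{-1/2}$$
satisfy $\|v_i\|^2+\|Nv_i\|^2/\tau^2=1$.

The *defects* are the functions $w_i:=W[v_i]/\sqrt{2J}$, and $\mathcal W_{t,a}$ denotes their list. There are at most $2J$ of them. Each is an instrument, because $\|v_i\|_1\le\sqrt{2J}$.

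By construction, the defects are nearly uncorrelated with the current tests. If they are nearly uncorrelated with every test, then cheap trajectories give accurate predictions.

**Lemma 4.2.** *Suppose every table entry has error at most $\delta$, where $\sqrt J\delta\le\tau\le\zeta$. Suppose every defect has $\|w\|_*\le\zeta$, and $\sum_{x\in\Sigma^r}Q(x)\operatorname{cost}(x)\le K$ for every $r<n$. Then*
$$d_{\rm TV}(P_{\le n},Q)\le n\alpha+n\sqrt{4KndJ^{3/2}\zeta}.$$

The proof is in Appendix A.1.

## 5 Adaptive Method of Moments

### 5.1 The Algorithm and Its Guarantee

Given a $(\zeta,\beta)$-detector and a rank bound $k$, set
$$\alpha:=\sqrt\zeta,\qquad\tau:=\beta/8,\qquad\delta:=\frac{\tau}{3J\sqrt{d+1}},\tag{5}$$
where $J$ is the least integer $J\ge k$ with $2^J\ge(1+J/\delta^2)^k$. Thus $J=O(k\log(2kd/\beta))$.

---

**Algorithm 1** Adaptive method of moments

1. Initialize every list with the constant function $1$.
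2. Estimate the tables $\hat A_t$ and form $Q$.
3. For each candidate $g$, at its time $t$, compute an estimate $\hat v$ of $\mathbb E[gz_t]$. If $\|\Lambda_t^{-1/2}\hat v\|>2$ for some candidate, append it to $\mathcal G_t$ and go to Step 2.
4. For each defect $w\in\mathcal W_{t,a}$, run the detector $O(\log(ndJ/\eta))$ times, and estimate $\mathbb E[wf]$ for each returned test $f$. If some estimate exceeds $4\tau$ in absolute value, append that test to $\mathcal F_t$ and go to Step 2.
5. Return $Q$.

---

Here $\eta$ is the allowed failure probability. Each batch of estimates uses $O(\delta^{-2}\log(ndJ/\eta))$ fresh samples. The algorithm aborts if a list would exceed $J$ members.

An appended candidate is stored with the matrices $\Lambda_0,\dots,\Lambda_{n-1}$ of the round that created it. Evaluating it uses only these matrices and never calls an earlier instrument. Evaluation times therefore do not compound across rounds.

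**Theorem 5.1.** *Let $P$ have rank at most $k$ and admit a $(\zeta,\beta)$-detector. With probability at least $1-\eta$, Algorithm 1 stops within $2nJ$ rounds and returns a distribution $Q$ with*
$$d_{\rm TV}(P_{\le n},Q)\le6n^2dJ^{5/4}\sqrt\zeta.$$
*Its running time is polynomial in $k$, $d$, $\ell$, $1/\beta$, $\log(1/\eta)$ and the running time of the detector.*

*The same holds if the samples come from any law within total variation $\delta/4$ of $P$, provided the detector keeps its guarantee for $P$ on those samples.*

The proof is in Appendix A. The error bound depends on $\beta$ only logarithmically, so a very weak detector suffices. The theorem does not require hidden states, and it also applies to observable operator models (Jaeger, 2000).

### 5.2 Observable Hidden Markov Models

**Theorem 5.2.** *Let $P$ be the law of $n+m-1$ symbols of an $(m,\sigma)$-observable HMM with $k$ states, arbitrary transitions and an arbitrary initial distribution. Given $k,m,\sigma,\epsilon,\eta$ and independent samples from $P$, one can compute, in time*
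$$\operatorname{poly}\bigl(k,d,n,m,1/\sigma,1/\epsilon,\log(1/\eta)\bigr),$$
*a distribution $Q$ such that $d_{\rm TV}(P_{\le n},Q)\le\epsilon$ with probability at least $1-\eta$.*

*The conclusion persists if the samples come from any law within total variation $c\,\sigma\epsilon^2/(n^4d^{5/2}k^4\mathcal L^{7/2})$ of $P$. Here $\mathcal L:=\log(2kdn/(\sigma\epsilon))$, and $c>0$ is a universal constant.*

*Proof.* Use the detector of Section 3.1, with
$$\zeta:=\frac{c_0\,\epsilon^2}{n^4d^2(k\mathcal L)^{5/2}},\qquad\beta:=\frac{\sigma\zeta}{2\sqrt k}.$$
Then $J=O(k(\mathcal L+\log(1/c_0)))$. The bound of Theorem 5.1 is at most $\epsilon$ when the constant $c_0$ is small enough. For small enough $c$, the stated perturbation is at most $\delta/4\le\beta/8$, so both Proposition 3.1 and Theorem 5.1 tolerate it. ∎

The same argument gives polynomial-time learning for the models of Sections 3.2 and 3.3.

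### 5.3 Learning versus Testing

A *restart* of an HMM deletes an initial segment of time, possibly empty, and assigns an arbitrary distribution to the first remaining state. Let $\mathcal C=(\mathcal C_s)_{s\ge1}$ be a family of HMMs. The members of $\mathcal C_s$ have at most $s$ states, at most $s$ symbols and length at most $s$. We say that $\mathcal C$ is closed under restarts if every $\mathcal C_s$ is.

Call $\mathcal C$ *learnable* if an algorithm learns the full observation law of any member of $\mathcal C_s$ to error $\epsilon$, with probability at least $9/10$, in time $\operatorname{poly}(s,1/\epsilon)$.

Call $\mathcal C$ *testable* if an algorithm solves the following problem in time $\operatorname{poly}(s,1/\epsilon)$. It receives samples from two unknown members of $\mathcal C_s$ that differ only in their initial distributions. It must accept with probability at least $2/3$ if their observation laws are at total variation distance at least $\epsilon$. It must accept with probability at most $1/3$ if those laws are equal.

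**Theorem 5.3.** *A family of HMMs that is closed under restarts is learnable if and only if it is testable.*

The proof is in Appendix B. The tester may be any algorithm. It is only asked to compare two laws from the family, and never to judge the learned distribution $Q$.

## 6 Discussion

### 6.1 A Single Trajectory

Theorem 5.2 places no condition on the initial distribution. This allows it to be used on one trajectory of a chain that need not mix.

**Proposition 6.1.** *Let the HMM of Theorem 5.2 be time-homogeneous. Cut one trajectory into $B$ blocks of length $n+m-1$, and let $\hat\pi$ be the empirical distribution of the hidden states that begin the blocks. Run the algorithm on blocks drawn uniformly with replacement.*

*If $B$ is a sufficiently large polynomial in $k,d,n,m,1/\sigma,1/\epsilon$, then with probability at least $9/10$ the output is within $\epsilon$ of the law of $n$ symbols started from $\hat\pi$.*

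The proof is in Appendix C.

### 6.2 Sample Complexity

With the parameters above, Theorem 5.2 uses $\tilde O(n^{10}d^5k^9\sigma^{-2}\epsilon^{-4})$ samples. We have not optimized these exponents, and existing spectral estimators are far cheaper when their assumptions hold. The tolerance to misspecification is only inverse polynomial, so the theorem is not a constant-factor agnostic guarantee.

### 6.3 Other Perspectives

The output $Q$ is a valid probability distribution, but it is not presented as an HMM. Recovering the true parameters is impossible under our assumptions. For example, if the hidden states are independent and identically distributed, only the average emission distribution is identifiable.

The argument uses the chain structure, which makes the constraints (3) linear. The corresponding constraints for a latent tree are bilinear. We leave open whether testing implies polynomial-time learning for trees.

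## Appendix A. Analysis of the Adaptive Method of Moments

Appendix A.1 bounds the error of the filter, and Appendix A.2 bounds the number of rounds. Appendix A.3 combines them to prove Theorem 5.1.

### A.1 Proof of Lemma 4.2

Fix $x\in\Sigma^r$ and abbreviate $\kappa:=\operatorname{cost}(x)$.

**Representing the trajectory by instruments.** Put $c_t:=\hat A_t^\top\Lambda_t^{-1}\hat\rho_t$ and $e_t:=\tau\Lambda_t^{-1}\hat\rho_t$. Then
$$\hat\rho_t=\hat A_tc_t+\tau e_t,\qquad\|c_t\|^2+\|e_t\|^2=\kappa^2q_t^2\,\|u_t(x)\|^2.\tag{6}$$
Let $G_t:=\sum_{g\in\mathcal G_t}c_{t,g}\,g$. The accuracy of the tables gives
$$\bigl\|\hat\rho_t-\mathbb E[G_tz_t]\bigr\|_\infty\le\delta\|c_t\|_1+\tau\|e_t\|\le2\tau\kappa q_t.\tag{7}$$

**Telescoping.** Define $E_0:=G_0-1$ and $E_t:=G_t-\mathbb 1\{X_t=x_t\}\,G_{t-1}$ for $t\ge1$. Then
$$G_r-\mathbb 1\{X_{\le r}=x\}=\sum_{t=0}^rE_t\,\mathbb 1\{X_{t+1:r}=x_{t+1:r}\}.\tag{8}$$
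The function $E_0$ is constant. By (3) and (7), $|E_0|\le2\tau\kappa$.

For $t\ge1$, use the notation of Section 4.3.2 with $a=x_t$ and $c=(c_t,c_{t-1})$, so that $E_t=W[c]$. By (3) and (6),
$$Nc=\tau(R_{x_t}e_{t-1}-Le_t).$$
Since $q_t\le q_{t-1}$ and $\|u_t(x)\|^2+\|u_{t-1}(x)\|^2\le1$, it follows that
$$\|V^{-1}c\|^2=\|c\|^2+\|Nc\|^2/\tau^2\le2\kappa^2q_{t-1}^2.$$
Hence $E_t$ is a linear combination of the defects in $\mathcal W_{t,x_t}$, with every coefficient at most $2\sqrt J\,\kappa q_{t-1}$ in absolute value. The coefficients depend on all of $x$, but the defects depend only on $t$ and $x_t$.

**Summing the errors.** Put $\operatorname{err}(x):=\sum_a|\hat p(x,a)-P(xa)|$. Multiply (8) by $\mathbb 1\{X_{r+1}=a\}$, take expectations, and apply (7) at time $r$. This gives $\operatorname{err}(x)\le\operatorname{cost}(x)\,\omega(x)$, where
$$\omega(x):=2d\tau Q(x)+2\tau P(x)+2\sqrt J\sum_{t=1}^rQ(x_{<t})\sum_{w\in\mathcal W_{t,x_t}}\sum_{a\in\Sigma}\Bigl|\mathbb E\bigl[w\,\mathbb 1\{X_{t+1:r+1}=x_{t+1:r}\,a\}\bigr]\Bigr|.$$

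Now sum over $x$. In the term for time $t$, summing over $x_{t+1:r}$ and $a$ gives at most $\|w\|_*\le\zeta$. There are $d$ choices of $x_t$, each with at most $2J$ defects, and the numbers $Q(x_{<t})$ sum to one. Since $r\le n-1$ and $\tau\le\zeta$,
$$\sum_{x\in\Sigma^r}\omega(x)\le2(d+1)\tau+4rdJ^{3/2}\zeta\le4ndJ^{3/2}\zeta.\tag{9}$$

**Coupling.** Taking the positive part of $\hat p(x,\cdot)$ does not increase its $\ell_1$ distance from $P(x\,\cdot)$. Rescaling it to mass $P(x)$ at most doubles that distance. Therefore
$$P(x)\,d_{\rm TV}\bigl(P(\cdot\mid x),\tilde Q(\cdot\mid x)\bigr)\le\operatorname{err}(x).$$
This also holds when the positive part vanishes, since then $\operatorname{err}(x)\ge P(x)$.

Couple $P$ and $Q$ one symbol at a time, optimally for as long as they agree. Both sequences begin with $x$ with probability at most $\min\{P(x),Q(x)\}$. So the probability that they first differ at position $r+1$ is at most
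$$\alpha+\sum_{x\in\Sigma^r}\min\{Q(x),\operatorname{err}(x)\}\le\alpha+\sum_{x\in\Sigma^r}\sqrt{Q(x)\operatorname{cost}(x)\,\omega(x)}.$$
By Cauchy–Schwarz and (9), this is at most $\alpha+\sqrt{4KndJ^{3/2}\zeta}$. Summing over $r<n$ proves the lemma. ∎

### A.2 Number of Rounds

We use two standard tools, barycentric spanners (Awerbuch and Kleinberg, 2008) and a determinant potential (Dani et al., 2008). Short proofs are included.

**Lemma A.1.** *If $P$ has rank at most $k$, then at each time $t<n$ there are maps $\lambda$ on instruments and $\mu$ on tests, with values in $[-1,1]^k$, such that $\mathbb E[gf]=\lambda(g)^\top\mu(f)$.*

*Proof.* The signed measures $\nu_g(y):=\mathbb E[g\,\mathbb 1\{X_{>t}=y\}]$ form a compact set that spans a space of dimension $k'\le k$. Choose instruments $g_1,\dots,g_{k'}$ whose measures have the largest absolute determinant in this space. By Cramer's rule, $\nu_g=\sum_i\lambda_i(g)\nu_{g_i}$ with $|\lambda_i(g)|\le1$. Take $\mu_i(f):=\mathbb E[g_if]$, and pad with zeros. ∎

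Say that a vector $v$ is *covered* by $v_1,\dots,v_j$ if $v=\sum_ic_iv_i+e$ with $\|c\|\le1$ and $\|e\|\le\delta$.

**Lemma A.2.** *A sequence in $[-1,1]^k$ in which no vector is covered by its predecessors has length less than $J$.*

*Proof.* Put $M_j:=\delta^2I+\sum_{i\le j}v_iv_i^\top$. If $v^\top M_j^{-1}v\le1$, then $c_i:=v_i^\top M_j^{-1}v$ and $e:=\delta^2M_j^{-1}v$ show that $v$ is covered. So every term of the sequence more than doubles the determinant. A sequence of length $J$ would give
$$2^J\delta^{2k}<\det M_J\le(\operatorname{tr}M_J/k)^k\le(\delta^2+J)^k,$$
contrary to the choice of $J$. ∎

**Lemma A.3.** *If every scalar estimate made by Algorithm 1 has error at most $\delta$, the algorithm does not abort.*

*Proof.* Consider a round in which every list has at most $J$ members. We show that a function selected for a list has its vector from Lemma A.1 not covered by the vectors of that list. Lemma A.2 then allows at most $J-1$ selections for each list.

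*Instruments.* Suppose $\lambda(g)$ is covered by the vectors of $\mathcal G_t$, with coefficients $c$. Every coordinate of $z_t$ is a test, so
$$\|\hat v-\hat A_tc\|_\infty\le\delta+\sqrt k\,\delta+\sqrt J\,\delta\le3\sqrt J\,\delta.$$
We have $\|\Lambda_t^{-1/2}\hat A_t\|\le1$ and $\|\Lambda_t^{-1/2}\|\le1/\tau$. By (5),
$$\|\Lambda_t^{-1/2}\hat v\|\le1+3\sqrt{DJ}\,\delta/\tau=2.$$
Thus Step 3 does not select $g$.

*Tests.* A defect $w$ has a coefficient vector of $\ell_1$ norm at most one, whose image under $N$ has norm at most $\tau$. Hence
$$\bigl\|(\mathbb E[wf'])_{f'\in\mathcal F_t}\bigr\|\le\tau+\sqrt J\,\delta.$$
If $\mu(f)$ is covered by the vectors of $\mathcal F_t$, then
$$|\mathbb E[wf]|\le\tau+\sqrt J\,\delta+\sqrt k\,\delta\le2\tau.$$
Its estimate is at most $3\tau$ in absolute value, so Step 4 does not select $f$. ∎

### A.3 Proof of Theorem 5.1

Every round but the last enlarges a list, so there are at most $2nJ$ rounds. Each round makes $\operatorname{poly}(n,d,J)\log(1/\eta)$ estimates and detector calls. This gives the running time.

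Every estimate averages a variable in $[-1,1]$ over fresh samples. Misspecification biases it by at most $\delta/2$. By Hoeffding's inequality, the repetition of the detector, and a union bound, the following hold with probability at least $1-\eta$:

- Every scalar estimate has error at most $\delta$.
- Whenever Step 4 examines a defect with $\|w\|_*\ge\zeta$, some returned test has $|\mathbb E[wf]|\ge\beta$.

On this event, Lemma A.3 shows that the algorithm returns a distribution. Consider its last round.

No candidate was appended. So every candidate satisfies
$$\bigl\|\Lambda_t^{-1/2}\,\mathbb E[gz_t]\bigr\|\le2+\sqrt D\,\delta/\tau\le3.$$
By Lemma 4.1, the average cost at every length is at most $K:=3nD\le6ndJ$.

No test was appended either. Since $\beta-\delta>4\tau$, every defect has $\|w\|_*<\zeta$. Lemma 4.2 now gives
$$d_{\rm TV}(P_{\le n},Q)\le n\sqrt\zeta+n\sqrt{24\,n^2d^2J^{5/2}\zeta}\le6n^2dJ^{5/4}\sqrt\zeta.\qquad∎$$

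## Appendix B. Proof of Theorem 5.3

**Learning implies testing.** Learn both laws to error $\epsilon/8$, obtaining $Q_1$ and $Q_2$. Estimate
$$d_{\rm TV}(Q_1,Q_2)=\mathbb E_{x\sim Q_1}\bigl(1-Q_2(x)/Q_1(x)\bigr)_+$$
to within $\epsilon/8$, with probability at least $9/10$. Accept if the estimate exceeds $\epsilon/2$. This is correct with probability at least $7/10$.

**Testing implies learning.** Let $P$ be the law of a member of $\mathcal C_s$, and take $\ell=n$. Let $M=\operatorname{poly}(s,1/\zeta)$ bound the number of samples that the tester takes from each source at distance $\zeta/2$. We construct a $(\zeta,\beta)$-detector with
$$\beta:=\min\{\zeta/2,\ 1/(24M)\}.$$

Suppose $\|g\|_*\ge\zeta$. If $|\mathbb ES|\ge\beta$, the constant test succeeds. Assume therefore that $|\mathbb ES|<\beta$.

Let $P_\pm$ be the law of $X_{>t}$ given $S=\pm1$. The sign $S$ is independent of the future given $Y_{t+1}$, so $P_+$ and $P_-$ are restarts that differ only in their initial distributions. Both signs have probability at least $1/3$, so we can sample both laws by rejection. For every test $f$,
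$$\mathbb E[gf]=\tfrac12\bigl(\mathbb E_{P_+}f-\mathbb E_{P_-}f\bigr)+\tfrac12(\mathbb ES)\bigl(\mathbb E_{P_+}f+\mathbb E_{P_-}f\bigr).\tag{10}$$
Maximizing over $f$ gives $d_{\rm TV}(P_+,P_-)\ge\zeta-\beta\ge\zeta/2$.

We now use the standard hybrid argument. Fill the tester's first source with samples from $P_+$. Choose $i\in[M]$ uniformly. Fill the second source from $P_-$ before position $i$ and from $P_+$ after it. Let $f(y)$ be the probability that the tester accepts when $y$ is placed at position $i$. By telescoping, the quantity $\mathbb E_{P_-}f-\mathbb E_{P_+}f\in[-1,1]$ has mean at least $1/(3M)$ over this construction.

Let $\bar f$ be the average of $360M^2$ independently constructed such tests. By Chebyshev's inequality, with probability at least $9/10$,
$$\mathbb E_{P_-}\bar f-\mathbb E_{P_+}\bar f\ge\frac1{6M}.$$
Then (10) gives $|\mathbb E[g\bar f]|\ge1/(12M)-\beta\ge\beta$. Stop the rejection sampling after $O(M^3)$ draws, which suffices with probability at least $9/10$.

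The detector returns the constant test or $\bar f$ with equal probability, using the constant test if sampling fails. In either case it succeeds with probability at least $2/5$.

Finally, $\log(1/\beta)=O(\log(2s/\zeta))$. So Theorem 5.1, with rank bound $s$, gives error at most $\epsilon$ for some $\zeta\ge1/\operatorname{poly}(s,1/\epsilon)$, in polynomial time. ∎

## Appendix C. Remaining Proofs

### C.1 Proof of Proposition 3.2

Let $o_j$ be the emission distribution of state $j$, and let $H$ be the empirical distribution of the next $m$ symbols. Given $Y_{t+1}=j$, the chain stays at $j$ throughout the window with probability at least $9/10$. Given also that it stays, $\mathbb E\|H-o_j\|^2\le1/m$. Hence
$$\Pr\bigl[\|H-o_j\|\le\Delta/8\mid Y_{t+1}=j\bigr]\ge4/5.$$

Suppose $\|g\|_*\ge\zeta$, so the vector $b$ of (1) has $\|b\|_1\ge\zeta$. Let $I$ be the set of states with $\Pr[Y_{t+1}=j]\ge\zeta/(10k)$. Then $\|b_{I^c}\|_1\le\zeta/10$.

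Draw $O((k/\zeta)\log 2k)$ copies of $H$, and consider the balls of radius $\Delta/4$ around them. With probability at least $9/10$, each $j\in I$ has such a ball $B_j$ centered within $\Delta/8$ of $o_j$. These balls are disjoint, and $\Pr[H\in B_j\mid Y_{t+1}=j]\ge4/5$. By (1),
$$\sum_{j\in I}\bigl|\mathbb E[g\,\mathbb 1\{H\in B_j\}]\bigr|\ge\tfrac35\|b_I\|_1-\|b_{I^c}\|_1\ge0.44\,\zeta.$$
Using fresh samples, estimate the correlations of all the sampled balls to within $0.09\,\zeta/k$, with probability at least $9/10$. The indicator of the best ball then has correlation at least $\zeta/(4k)$ in absolute value. ∎

### C.2 Proof of Proposition 3.3

Fix $\theta\in\{0,1\}^{n+1}$. The model emits uniform bits $b_1,b_2,\dots$. It stores the current bit and the parity $\sum_{i\le t}\theta_ib_i \bmod 2$, using four states. After each bit, with probability $1/n$, it enters one of two reporting states and emits a special symbol $\mathsf r_0$ or $\mathsf r_1$ that gives the parity. It then enters an absorbing state that emits $\bot$.

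The rows of $O_t^{(2)}$ indexed by $(b,\mathsf r_p)$, $(\mathsf r_p,\bot)$ and $(\bot,\bot)$, for $b,p\in\{0,1\}$, form a diagonal matrix with entries at least $1/n$. So the model is $(2,1/n)$-observable.

Let $R$ be the number of bits before the report, and let $\theta'$ be $\theta$ with coordinate $n/2+1$ flipped. For $n\ge20$,
$$\Pr[n/2<R<n]=(1-1/n)^{n/2}-(1-1/n)^{n-1}>1/5.$$
On this event, the report never contradicts the $\theta$-parity under $P_\theta$. It does so with probability $1/2$ under $P_{\theta'}$. This proves the first claim for every $\theta$.

Now let $\psi$ be one of the $M$ functions. Given $R=r\le n$, write it as $\psi_r^0(b)+(-1)^p\psi_r^1(b)$, where $b\in\{0,1\}^r$, $p$ is the reported parity, and $|\psi_r^1|\le1$. Its conditional mean depends on $\theta$ only through the Fourier coefficient of $\psi_r^1$ at $\theta_{\le r}$. When $R>n$, the conditional mean does not depend on $\theta$.

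For $r\le n/2$, this coefficient is the same for $\theta$ and $\theta'$. For $r>n/2$, Parseval's identity bounds its average absolute value over uniform $\theta$ by $2^{-n/4}$. So the average over $\theta$ of $\sum_\psi|\mathbb E_\theta\psi-\mathbb E_{\theta'}\psi|$ is at most $2M\,2^{-n/4}$. Some $\theta$ therefore satisfies the second claim. ∎

### C.3 Proof of Proposition 6.1

Let $M$ bound the sample size in Theorem 5.2 with $\eta=1/40$. For each state $j$, prepare an infinite pile of independent cards. Each card records a block generated from $j$ and the state that follows it. Generate the trajectory by always taking the next card from the pile of the current state.

Fix nonnegative integers $B_1,\dots,B_k$ with sum $B$, and take the first $B_j$ cards of pile $j$. Run the algorithm on $M$ uniform draws from these cards. Let $Z$ be the probability, given the cards, that it fails to learn the model with initial distribution $(B_j/B)_j$.

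Unless a card is drawn twice, the draws can be coupled with independent samples from that model. Hence $\mathbb EZ\le1/40+M^2/B$. Changing one card changes $Z$ by at most $M/B$, so McDiarmid's inequality gives
$$\Pr[Z>\mathbb EZ+1/40]\le e^{-B/(800M^2)}.$$

There are at most $(B+1)^k$ choices of the counts. Take $B\ge CkM^2\log(2kM)$ for a large constant $C$. With probability at least $39/40$, we then have $Z\le3/40$ for every choice, including the counts realized by the trajectory. The total failure probability is at most $1/10$. ∎
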